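\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\y}{\bm{y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Prob}{\mathrm{P}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Posterior robustness of $\gamma$-divergence graphical models by conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MAP $\gamma$-posterior is a generalized posterior distribution for the precision matrix of a Gaussian graphical model. Onizuka and Hashimoto proved that, if it is proper for all observations, it converges in $L_1$ to the posterior based on the non-outliers as the outliers diverge. This paper gives an elementary proof of their theorem under the same assumption. We realize the two posteriors as the laws of one random matrix conditioned on two nested events, whose difference shrinks to the empty set. The proof uses only Bayes' rule, the law of total probability and countable additivity, and it takes no limit of densities or of normalizing constants. We also show that the theorem fails if propriety is assumed only for nonzero observations, and we find the exact order of convergence under the graphical lasso prior.
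\end{abstract}

\section{Introduction}

Inference on a precision matrix can be dominated by a few aberrant observations. Consider the Gaussian graphical model
\[
\y_i\sim\mathcal{N}_p(\bm{0},\Om^{-1}),\qquad i=1,\dots,n,
\]
where the observations are independent and $\Om$ ranges over the set $M^+$ of symmetric positive definite $p\times p$ matrices. Wang (2012) treated this model with a Laplace-type prior, and Hirose et al.\ (2017) obtained a robust point estimate by penalizing the $\gamma$-divergence of Fujisawa and Eguchi (2008). Onizuka and Hashimoto (2023) joined the two approaches in the MAP $\gamma$-posterior. Their main result, Theorem 2 of that paper, is that propriety alone makes this posterior discard extreme outliers, whatever their proportion.

This property is known as posterior robustness, and it has mostly been studied for heavy-tailed likelihoods (Desgagn\'e, 2015; Gagnon et al., 2020). The customary proof first finds the limit of the normalizing constant, then deduces pointwise convergence of the posterior density, and finally upgrades it to convergence in $L_1$. Hamura (2023) and Gagnon (2025) simplified the first step for linear regression. For a $\gamma$-divergence posterior in regression, Hashimoto and Sugasawa (2020) observed that the terms of the outliers vanish on compact parameter sets. The proof of Onizuka and Hashimoto, which is the only one we know of their theorem, combines the vanishing of these terms with the three customary steps. It exchanges a limit and an integral twice.

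In this paper, we replace the three steps by a comparison of two events. The observations enter the MAP $\gamma$-posterior through a sum of positive terms. Hence, when the posterior is generated by acceptance and rejection, outliers can only enlarge the acceptance event, and distant outliers enlarge it very little. Representing a distribution by an acceptance event is the classical rejection method (Devroye, 1986, Section II.3), applied to posteriors by Smith and Gelfand (1992). Conditioning on an event with a random threshold also underlies the coarsened posterior of Miller and Dunson (2019). Our contribution is to use a single such representation for the data with and without outliers.

Section \ref{sec:2} contains the setting and the complete proof. Section \ref{sec:3} compares it with the existing proof and states two complements, which are proved in the Appendix and are not needed for the main theorem.

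\section{Robustness of the MAP $\gamma$-posterior}\label{sec:2}

We first recall the posterior distribution, and then treat its propriety and its robustness in turn.

\subsection{The posterior distribution}

Fix $\gamma>0$ and a prior density $\pi$ on $M^+$, possibly improper, and let $\mathbf{Y}=(\y_1,\dots,\y_n)^\top$. Put $\alpha=1/(2+2\gamma)$ and
\[
g(\Om)=|\Om|^{\alpha}\pi(\Om),\qquad
S(\Om)=\sum_{i=1}^n\exp\Big(-\frac{\gamma}{2}\y_i^\top\Om\y_i\Big).
\]
The MAP $\gamma$-posterior of Onizuka and Hashimoto (2023, equation (5)) is
\begin{equation}\label{post}
\pi_\gamma(\Om\mid\mathbf{Y})=\frac{S(\Om)^{1/\gamma}g(\Om)}{m(\mathbf{Y})},\qquad
m(\mathbf{Y})=\int_{M^+}S(\Om)^{1/\gamma}g(\Om)\,d\Om .
\end{equation}
It is proper when $0<m(\mathbf{Y})<\infty$. Note that $g$ depends neither on the data nor on the sample size.

\subsection{Theoretical properties}

The assumption of the robustness theorem has a simple meaning.

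\begin{theorem}\label{thm:proper}
The posterior \eqref{post} is proper for all $\mathbf{Y}\in\mathbb{R}^{n\times p}$ if and only if $0<\int g\,d\Om<\infty$.
\end{theorem}

\begin{proof}
We have $0<S\le n$ for every $\mathbf{Y}$, and $S\equiv n$ for $\mathbf{Y}=\mathbf{0}$.
\end{proof}

The sufficient condition in Theorem 1 of Onizuka and Hashimoto (2023) is obtained from the same bound $S\le n$, together with Hadamard's inequality $|\Om|\le\prod_j\omega_{jj}$.

We adopt their description of outliers. Partition $\{1,\dots,n\}$ into nonempty sets $\K$ and $\LL$. The non-outliers $\y_i$, $i\in\K$, are fixed. The outliers are $\y_i=\bm{a}_i+z\bm{b}_i$, $i\in\LL$, with $\bm{b}_i\ne\bm{0}$, so that
\[
R=\min_{i\in\LL}\|\y_i\|\to\infty\qquad\text{as }z\to\infty .
\]
Write $\D$ for the whole sample and $\D^*$ for the non-outliers. The posterior given $\D^*$ is \eqref{post} with $S$ replaced by
\[
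S^*(\Om)=\sum_{i\in\K}\exp\Big(-\frac{\gamma}{2}\y_i^\top\Om\y_i\Big).
\]

\begin{definition}[Posterior robustness]
The posterior is robust if
\[
\Delta=\int_{M^+}\big|\pi_\gamma(\Om\mid\D)-\pi_\gamma(\Om\mid\D^*)\big|\,d\Om\to0\qquad\text{as }z\to\infty .
\]
\end{definition}

\begin{theorem}[Onizuka and Hashimoto, 2023]\label{thm:main}
If the posterior \eqref{post} is proper for all $\mathbf{Y}\in\mathbb{R}^{n\times p}$, then it is robust.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:proper}, we can draw $\Om$ from the density proportional to $g$. Independently, draw $T$ with $\Prob(T\le t)=(t/n)^{1/\gamma}$ for $0\le t\le n$. Since $0<S^*\le S\le n$, the events
\[
A^*=\{T\le S^*(\Om)\}\ \subset\ A=\{T\le S(\Om)\}
\]
have the positive probabilities $(S^*/n)^{1/\gamma}$ and $(S/n)^{1/\gamma}$ given $\Om$. By Bayes' rule, the densities of $\Om$ given $A^*$ and given $A$ are $\pi_\gamma(\cdot\mid\D^*)$ and $\pi_\gamma(\cdot\mid\D)$. The law of total probability therefore gives
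\begin{equation}\label{mix}
\pi_\gamma(\cdot\mid\D)=(1-\varepsilon)\,\pi_\gamma(\cdot\mid\D^*)+\varepsilon q,\qquad
\varepsilon=\frac{\Prob(A\setminus A^*)}{\Prob(A)},
\end{equation}
where $q$ is the density of $\Om$ given $A\setminus A^*$. If $\Lambda>0$ denotes the smallest eigenvalue of $\Om$, then $S-S^*\le ne^{-\gamma\Lambda R^2/2}$, and so
\begin{equation}\label{bound}
\Delta\le2\varepsilon\le\frac{2}{\Prob(A^*)}\,\Prob\big(0<T-S^*(\Om)\le ne^{-\gamma\Lambda R^2/2}\big).
\end{equation}
On the right-hand side, only $R$ depends on the outliers. As $R\to\infty$, the last event decreases to the empty set, so its probability tends to zero.
\end{proof}

The proof covers every $\gamma>0$, every prior allowed by the assumption, and up to $n-1$ outliers. Moreover, \eqref{bound} is uniform over all positions of the outliers outside the ball of radius $R$, so they need not move along straight lines.

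\section{Comparison with the existing proof}\label{sec:3}

We compare the two arguments in terms of their steps, their use of the assumption, and the information they give on the speed of convergence.

\subsection{Passage to the limit}

Onizuka and Hashimoto show that $S\to S^*$ pointwise and apply dominated convergence to obtain $m(\D)\to m(\D^*)$. They infer that the ratio of the two posterior densities tends to one, and then move a second limit inside the integral $\Delta$. No dominating function is named at either exchange. Both can be justified: $n^{1/\gamma}g$ dominates in the first, and the lemma of Scheff\'e (1947) gives the second.

The proof above shares with theirs the fact that the term of an outlier in $S$ becomes small. It needs neither exchange nor the density ratio, because the exact identity \eqref{mix} bounds the $L_1$ distance before any limit is taken. Convergence of the normalizing constants becomes a consequence. Indeed, integrating out $T$ gives
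\begin{equation}\label{density}
\varepsilon=1-\frac{m(\D^*)}{m(\D)}=\frac{\int r\,d\Om}{m(\D)},\qquad
\varepsilon q=\frac{r}{m(\D)},\qquad
\text{where } r=\big\{S^{1/\gamma}-(S^*)^{1/\gamma}\big\}g .
\end{equation}

A reader who prefers densities can drop $T$ at the price of one use of dominated convergence. With \eqref{density} as definitions, \eqref{mix} is immediate from \eqref{post}. Since $0\le r\le n^{1/\gamma}g$ and $r\to0$ pointwise, we get $\Delta\le2\int r\,d\Om/m(\D^*)\to0$. In this form, the argument is close to those used for the stability of posteriors in inverse problems (Latz, 2020; Sprungk, 2020).

\subsection{Role of the propriety assumption}

Our proof uses propriety at $\mathbf{Y}=\mathbf{0}$, whereas the first exchange in the existing proof is attributed to the propriety of $\pi_\gamma(\cdot\mid\D)$. One might thus suspect that propriety along the path of the data is enough. The next result shows that it is not, even for a proper prior.

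\begin{proposition}\label{prop:counter}
Let $\gamma>0$, $n=p=2$, $\K=\{1\}$, $\y_1=(1,0)^\top$ and $\y_2=(z,1)^\top$. There is a proper prior density under which the posterior is proper for every sample of nonzero vectors, but $\Delta\to2$ as $z\to\infty$ through the integers.
\end{proposition}

Hence every proof of Theorem \ref{thm:main} must use propriety at a sample that contains the zero vector.

\subsection{Rate under the graphical lasso prior}

The existing proof gives no rate. By \eqref{mix}, finding one amounts to estimating $\varepsilon$. We do so for the prior used in the computations of Onizuka and Hashimoto,
\begin{equation}\label{lasso}
\pi(\Om)\propto\exp(-\lambda\|\Om\|_1),\qquad \|\Om\|_1=\sum_{j,k}|\omega_{jk}|,\quad\lambda>0 .
\end{equation}

\begin{proposition}\label{prop:rate}
Let $\kappa=p+1+1/(1+\gamma)$. Under the prior \eqref{lasso}, there are constants $C_1,C_2>0$, independent of the positions of the outliers, such that
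\[
C_1R^{-\kappa}\le\Delta\le C_2R^{-\kappa}
\]
for all sufficiently large $R$.
\end{proposition}

The rate is polynomial, although the term of an outlier decays exponentially in $R^2$ at each fixed $\Om$. The difference comes from nearly singular precision matrices, under which the outlier is still a plausible observation.

\section{Concluding remarks}

The robustness of the MAP $\gamma$-posterior was derived by viewing the posteriors with and without outliers as conditional laws on nested events. The Gaussian form was used only to make the terms of $S$ bounded and vanishing at infinity, and the power $1/\gamma$ only to define the law of $T$. The additive form of $S$ is essential, so the argument does not apply as it stands to product likelihoods with heavy tails. It would be of interest to find the counterpart of Proposition \ref{prop:rate} for horseshoe and spike-and-slab priors.

\appendix

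\section{Proofs of propositions}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Put $c=4^{1/\alpha}>16$. For $k\ge1$, define $\Om_k\in M^+$ by
\[
\bm{x}^\top\Om_k\bm{x}=c^k(x_1-kx_2)^2+x_2^2 ,
\]
so that $|\Om_k|^\alpha=4^k$. Let $B_k$ be the set of $\Om$ for which $\Om-\Om_k$ and $2\Om_k-\Om$ are positive definite. These sets are nonempty, open and bounded. They are disjoint, because $c^k<\omega_{11}<2c^k$ on $B_k$. Let the prior spread mass $2^{-k}$ uniformly over $B_k$. On $B_k$ we have $|\Om_k|\le|\Om|\le4|\Om_k|$. Since $\alpha<1/2$, it follows that
\[
2^k\le\int_{B_k}g\,d\Om\le2^{k+1}.
\]

For $\bm{x}\ne\bm{0}$, the numbers $|x_1-kx_2|$ are bounded away from zero for large $k$. Therefore
\[
\int e^{-\bm{x}^\top\Om\bm{x}/2}g\,d\Om\le\sum_{k\ge1}2^{k+1}\exp\{-c^k(x_1-kx_2)^2/2\}<\infty .
\]
For a sample of any size $n$ we have $S^{1/\gamma}\le n^{1/\gamma}\sum_ie^{-\y_i^\top\Om\y_i/2}$. Thus the posterior is proper whenever all the observations are nonzero.

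Now take $z=k$. On $B_k$ we have $\y_2^\top\Om\y_2\le2$, and hence $m(\D)\ge2^k/e\to\infty$. Fix $N$ and let $E_N=B_1\cup\dots\cup B_N$. The mass of $E_N$ under $\pi_\gamma(\cdot\mid\D)$ is at most $2^{1/\gamma}2^{N+2}/m(\D)$, which tends to zero. Consequently,
\[
\liminf_{k\to\infty}\Delta\ge2\int_{E_N}\pi_\gamma(\Om\mid\D^*)\,d\Om .
\]
The right-hand side tends to $2$ as $N\to\infty$, and $\Delta\le2$ always holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Write $u\asymp v$ if $u/v$ lies between two positive constants that do not depend on $\Om$ or on the positions of the outliers. Since $\kappa=2\alpha+p+1$, the Wishart integral (Muirhead, 1982, Theorem 2.1.11) reads
\[
\int_{M^+}|\Om|^\alpha e^{-\tr(\mathbf{B}\Om)}\,d\Om=\Gamma_p(\kappa/2)\,|\mathbf{B}|^{-\kappa/2},\qquad\mathbf{B}\in M^+,
\]
where $\Gamma_p$ is the multivariate gamma function. From $|\omega_{jk}|\le(\omega_{jj}+\omega_{kk})/2$ we obtain $\tr\Om\le\|\Om\|_1\le p\tr\Om$. In particular, $g$ is integrable. Fix $\beta>0$ and apply the formula to $\mathbf{B}=t\mathbf{I}_p+\beta\y\y^\top/2$ with $t=\lambda$ and with $t=p\lambda$. As $|\mathbf{B}|=t^p\{1+\beta\|\y\|^2/(2t)\}$, this gives
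\begin{equation}\label{wishart}
\int e^{-\beta\y^\top\Om\y/2}g\,d\Om\asymp\|\y\|^{-\kappa}\qquad\text{uniformly for }\|\y\|\ge1 .
\end{equation}

Let $W=S-S^*$. The function $r$ in \eqref{density} equals $\gamma^{-1}g\int_0^W(S^*+s)^{1/\gamma-1}ds$, and $s\le S^*+s\le n$ in this integral. Hence
\begin{equation}\label{between}
r\ \text{ lies between }\ W^{1/\gamma}g\ \text{ and }\ \gamma^{-1}n^{1/\gamma-1}Wg,
\end{equation}
in an order that depends on whether $\gamma\le1$. Comparing each sum with its largest term shows that $W^{1/\gamma}\asymp\sum_{i\in\LL}e^{-\y_i^\top\Om\y_i/2}$. By \eqref{wishart} with $\beta=1$ and $\beta=\gamma$, both bounds in \eqref{between} have integrals of order $\sum_{i\in\LL}\|\y_i\|^{-\kappa}\asymp R^{-\kappa}$ for $R\ge1$. Since $m(\D^*)\le m(\D)\le n^{1/\gamma}\int g\,d\Om$, equation \eqref{density} yields $\varepsilon\asymp R^{-\kappa}$. The upper bound follows from $\Delta\le2\varepsilon$.

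For the lower bound, let $E$ be the set of $\Om\in M^+$ whose smallest eigenvalue is at least one. By \eqref{mix} and \eqref{density},
\[
\Delta\ge\varepsilon\int_E\pi_\gamma(\Om\mid\D^*)\,d\Om-\frac{1}{m(\D^*)}\int_Er\,d\Om .
\]
The first integral is a positive constant. On $E$ we have $W\le ne^{-\gamma R^2/2}$, so by \eqref{between} the second integral is $O(e^{-\min(\gamma,1)R^2/2})=o(R^{-\kappa})$.
\end{proof}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Desgagn\'e, A. (2015). Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \emph{Annals of Statistics} 43, 1568--1595.

Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.

Fujisawa, H. and S. Eguchi (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{Journal of Multivariate Analysis} 99, 2053--2081.

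Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.

Gagnon, P., A. Desgagn\'e, and M. B\'edard (2020). A new Bayesian approach to robustness against outliers in linear regression. \emph{Bayesian Analysis} 15, 389--414.

Hamura, Y. (2023). A simple proof of posterior robustness. arXiv:2301.06099.

Hashimoto, S. and S. Sugasawa (2020). Robust Bayesian regression with synthetic posterior distributions. \emph{Entropy} 22, 661.

Hirose, K., H. Fujisawa, and J. Sese (2017). Robust sparse Gaussian graphical modeling. \emph{Journal of Multivariate Analysis} 161, 172--190.

Latz, J. (2020). On the well-posedness of Bayesian inverse problems. \emph{SIAM/ASA Journal on Uncertainty Quantification} 8, 451--482.

Miller, J. W. and D. B. Dunson (2019). Robust Bayesian inference via coarsening. \emph{Journal of the American Statistical Association} 114, 1113--1125.

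Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Onizuka, T. and S. Hashimoto (2023). Robust Bayesian graphical modeling using $\gamma$-divergence. arXiv:2312.07262.

Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. \emph{Annals of Mathematical Statistics} 18, 434--438.

Smith, A. F. M. and A. E. Gelfand (1992). Bayesian statistics without tears: a sampling--resampling perspective. \emph{The American Statistician} 46, 84--88.

Sprungk, B. (2020). On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems} 36, 055015.

Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. \emph{Bayesian Analysis} 7, 867--886.

\endgroup

\end{document}
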